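\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Saturation of the Growth Function on Nearest Neighbors for Meshless Finite Difference Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many nearest neighbors are needed for the growth function of numerical differentiation of polynomial order $q$ to come close to its value on the whole node set. Assume that the nodes are $h$-dense in a ball of radius $R$ about the center. If $R\ge 2q^2h$, then discarding the nodes outside the ball loses nothing, and neither $\ell_1$-minimization nor weighted pivoted QR selects them. For operators of fixed order and $R\ge 3200\,qh$, the loss factor is at most $C\log q\cdot\exp(Cq^3h^2/R^2)$. For the Laplacian on a grid it is at least $\exp(cq^3h^2/R^2)$ whenever $R\le cq^2h$. Let $\nu$ be the dimension of the polynomial space. For quasi-uniform nodes surrounding the center, in a fixed number of variables, $O(\nu^2)$ neighbors give no loss and $O(\nu^{3/2+\varepsilon})$ neighbors give a loss bounded independently of $q$. The exponents $2$ and $3/2$ cannot be lowered.
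\end{abstract}

\section{Introduction}\label{intro}

In a meshless finite difference method the domain is represented by a set $X\subset\RR^d$ of unconnected nodes, and each row of the system matrix comes from a formula
\begin{equation}\label{ndif}
Du(z)\approx\sum_{y\in Y}w_y\,u(y),\qquad Y\subset X,
\end{equation}
for a linear differential operator $D$. The weights are required to make \eqref{ndif} exact on the space $\Pi^d_q$ of polynomials of total degree less than $q$, whose dimension is $\nu=\binom{q-1+d}{d}$. The consistency error attainable on the \emph{set of influence} $Y$ is bounded in terms of the \emph{growth function} $\rho_{q,D}(z,Y)$ of Davydov and Schaback \cite{DS16,DS18}.

Davydov \cite{Dav19} proposed to form sets of influence in two steps. One first collects $m$ nearest neighbors of $z$, and then extracts at most $\nu$ of them, by $\ell_1$-minimization or by a pivoted QR factorization of a weighted collocation matrix. He estimated the increase of the growth function in the second step. The number $m$ in the first step is a matter of experience: $m\approx2\nu$ is a common rule \cite{BFFB17}, the value $m=100$ is used for the QR selection in \cite{DOT22}, and the effect of $m$ on the error has been studied numerically, for example in \cite{KJRK24}.

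When a sparse subset is extracted afterwards, a larger $m$ does not raise the bound $\nu$ on the number of nonzeros in a row, and it can only decrease the growth function of the candidate set. It is therefore natural to ask when this decrease stops. How large must $m$ be for the neighbors to be as good, or almost as good, as all of $X$?

We are not aware of earlier results on this question. Norming set arguments \cite{JSW99}, \cite[Chapter~3]{Wen05} show that bounded polynomial reproductions exist on neighborhoods of radius of order $q^2h$, where $h$ is the fill distance. They bound the growth function from above, but do not compare it with its value on $X$. Two univariate results from other fields are closer to our arguments. Chen, Garza-Vargas and van Handel \cite[Section~3]{CGH24}, building on Rakhmanov \cite{Rak07}, show that a polynomial of degree $q$ bounded at the reciprocals of the integers is bounded on an interval of length of order $1/q$. Our Lemma~\ref{norming} is a multivariate relative of this fact, proved differently. Low, Kliuchnikov and Wiebe \cite{LKW19} obtain well-conditioned Richardson extrapolation from integer nodes that extend to the square of the order. The same scale appears below for a different extremal problem.

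In this paper we show that restricting $X$ to the ball of radius $R$ about $z$ increases the growth function, in the worst case, by a factor of the type $\exp(\mathrm{const}\cdot q^3h^2/R^2)$, until the loss disappears at a radius of order $q^2h$. Section~\ref{exactsec} proves that the radius $2q^2h$ suffices for every operator, and that the QR selection never leaves this ball. Section~\ref{smallsec} treats smaller radii for operators of fixed order, with an additional factor that is at most logarithmic in $q$. Section~\ref{gridsec} gives the matching lower bound for the Laplacian on a grid. Section~\ref{numbersec} expresses the results in terms of $m$. In particular, $m=O(\nu)$ neighbors lose a factor exponential in $q$ even on a grid.

All upper bounds assume that the nodes fill a ball about $z$, so they do not cover one-sided neighborhoods at a boundary. The results concern the growth function, and not the stability of the system matrix. The constants in Sections~\ref{smallsec} and~\ref{gridsec} are far from optimal, so those results describe the dependence on $q$ and are not practical recommendations for small $q$.

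\section{Growth function and nearest neighbors}\label{growth}

We place the center at $z=0$, assume $q\ge2$, and write $\|\cdot\|$ for the Euclidean norm. The node set $X$ may be infinite, but has finitely many points in each bounded set. Every formula \eqref{ndif} has finitely many nonzero weights. We call $p\in\Pi^d_q$ \emph{admissible} for $Y$ if $|p(y)|\le\|y\|^q$ for all $y\in Y$. Then
$$
\rho_{q,D}(0,Y):=\sup\{Dp(0):\ p\text{ is admissible for }Y\}.
$$
This quantity does not increase when nodes are added to $Y$.

By the duality theorem \cite[Theorem~9]{DS18}, for a finite $Y$ and any linear functional $\lambda$ on $\Pi^d_q$,
\begin{equation}\label{dual}
\sup\{\lambda(p):\ p\text{ is admissible for }Y\}
=\min\Big\{\|w\|_{1,q}:\ \lambda(p)=\sum_{y\in Y}w_yp(y),\ p\in\Pi^d_q\Big\},
\end{equation}
where $\|w\|_{1,q}:=\sum_y|w_y|\,\|y\|^q$ and $\min\emptyset:=\infty$. The error of an exact formula \eqref{ndif} is at most $\|w\|_{1,q}$ times a Lipschitz seminorm of the derivatives of $u$ of order $q-1$ \cite[Proposition~3]{DS18}. Thus $\rho_{q,D}(0,Y)$ is the best constant in this error bound, and the formulas that attain it are called \emph{$\ell_1$-minimal}.

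The method of \cite{Dav19} applies QR factorization with column pivoting to the matrix with columns
\begin{equation}\label{cols}
a_y:=\|y\|^{-q}\,[p^{(i)}(y)]_i,\qquad y\in Y\setminus\{0\}.
\end{equation}
Here $\{p^{(i)}\}$ is a basis of $\Pi^d_q$ if $0\notin Y$, and a basis of $\{p\in\Pi^d_q:p(0)=0\}$ if $0\in Y$. We use the standard rule \cite[Section~5.4.1]{GVL96}: the next pivot is a column at maximal distance from the span of the previous pivots, and the process ends when all these distances vanish. The resulting formula is the unique exact one supported on the pivot nodes, together with $0$ if $0\in Y$.

Let $B_R$ be the closed ball of radius $R$ about the origin, and set
$$
X_R:=X\cap B_R.
$$
We say that $X$ is \emph{$h$-dense in $B_R$} if every closed ball of radius $h$ contained in $B_R$ contains a node. Our aim is to compare $\rho_{q,D}(0,X_R)$ with $\rho_{q,D}(0,X)$. No separation of the nodes, and no assumption on the nodes outside $B_R$, is needed for the upper bounds in Sections~\ref{exactsec} and~\ref{smallsec}.

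We denote by $p_i$ the homogeneous part of degree $i$ of a polynomial $p$. The classical inequalities of Bernstein and Bernstein--Szeg\H{o} can be found in \cite[Chapter~5]{BE95}, and the facts on Green functions and the Bernstein--Walsh inequality in \cite{ST97}.

\section{Nodes that are never selected}\label{exactsec}

Beyond a certain radius, the constraints in the definition of the growth function follow from those at closer nodes. To see this we transfer the problem to a sphere, where the norming set argument of \cite{JSW99} applies.

\begin{theorem}\label{exact}
Let $R=2q^2h$, and assume that $X$ is $h$-dense in $B_R$. Then every polynomial $p$ admissible for $X_R$ satisfies
\begin{equation}\label{far}
|p(y)|\le0.95\,\|y\|^q\qquad\text{for all }y\in\RR^d\text{ with }\|y\|\ge R.
\end{equation}
Consequently, the following holds for every operator $D$.
\begin{enumerate}
\item[(a)] $\rho_{q,D}(0,X_R)=\rho_{q,D}(0,X)<\infty$.
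\item[(b)] Every $\ell_1$-minimal formula on $X$ is supported in $X_R$.
\item[(c)] For any finite $Y$ with $X_R\subset Y\subset X$ and any choice of the basis in \eqref{cols}, all pivot nodes belong to $X_R$. If the basis and the rule for breaking ties are fixed, then the resulting formula does not depend on $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=qh$ and $p\ne0$. The polynomial
$$
P(y,s):=\sum_{i<q}p_i(y)\,(s/r)^{q-i},\qquad (y,s)\in\RR^{d}\times\RR,
$$
is homogeneous of degree $q$, with $P(y,r)=p(y)$ and $P(y,0)=0$. Let $M$ be the maximum of $|P|$ on the unit sphere of $\RR^{d+1}$. On a great circle $P$ is a trigonometric polynomial $T$ of degree at most $q$, and hence $(T')^2+q^2T^2\le q^2M^2$. Therefore $\arcsin(|P|/M)$ is Lipschitz with constant $q$ in the geodesic distance. It vanishes on the equator $s=0$.

The map $\xi(y):=(y,r)/(\|y\|^2+r^2)^{1/2}$ takes $\RR^d$ onto the open upper hemisphere and has Lipschitz constant $1/r$. The distance $\beta(y)$ from $\xi(y)$ to the equator satisfies $\tan\beta(y)=r/\|y\|$, and
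\begin{equation}\label{lat}
|P(\xi(y))|=\frac{|p(y)|}{(\|y\|^2+r^2)^{q/2}},\qquad |P(\xi(y))|\le M\sin\big(\min\{q\beta(y),\pi/2\}\big).
\end{equation}
By homogeneity, $M=|P(\xi(y_0))|$ for some $y_0$. Then $\beta(y_0)\ge\pi/(2q)$, so that $\|y_0\|\le2qr/\pi\le R-h$. There is a node $x\in X_R$ with $\|x-y_0\|\le h$, and the distance between $\xi(x)$ and $\xi(y_0)$ is at most $1/q$. Hence
$$
M\cos1\le|P(\xi(x))|\le1.
$$
In particular, the admissible polynomials form a bounded set. If $\|y\|\ge R$, then $\beta(y)\le\tan\beta(y)\le1/(2q)$, and \eqref{lat} gives
$$
\frac{|p(y)|}{\|y\|^q}\le\frac{\sin(1/2)}{\cos1}\Big(1+\frac1{4q^2}\Big)^{q/2}
\le\frac{\sin(1/2)}{\cos1}\,e^{1/16}<0.95 .
$$
This proves \eqref{far} and (a).

Let $y\in X\setminus X_R$. By \eqref{far} and \eqref{dual} with $\lambda(p)=p(y)$, there are weights $v_x$ such that
$$
p(y)=\sum_{x\in X_R}v_xp(x)\quad\text{for all }p\in\Pi^d_q,\qquad
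\sum_{x\in X_R}|v_x|\,\|x\|^q\le0.95\,\|y\|^q.
$$
If an exact formula has $w_y\ne0$, then substituting this identity strictly decreases $\|w\|_{1,q}$. This proves (b).

The same identity shows that $a_y=\sum_{x\in X_R\setminus\{0\}}c_xa_x$ with $\sum_x|c_x|\le0.95$. Thus the distance from $a_y$ to any subspace is at most $0.95$ times the largest distance from a column $a_x$, $x\in X_R\setminus\{0\}$, to that subspace. Hence $a_y$ is never a pivot, and it affects neither the choice of the pivots nor the termination. This proves (c).
\end{proof}

\section{Smaller sets of influence}\label{smallsec}

For radii well below $q^2h$, a polynomial admissible for $X_R$ may violate the constraints outside $B_R$ by a large factor. We will modify it without changing its low order derivatives at the origin and without increasing it much on $X_R$. The degree must not grow, and the nodes cannot be moved.

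We invert the radial variable and set
\begin{equation}\label{Fdef}
F(\omega,t):=t^qp(\omega/t)=\sum_{i<q}p_i(\omega)\,t^{q-i},\qquad \omega\in\RR^d,\quad\|\omega\|=1,\quad t\in\CC.
\end{equation}
The constraint at a node $y=\omega/t$ becomes $|F(\omega,t)|\le1$. The exterior of $B_R$ corresponds to a short interval about $t=0$, and the low order derivatives of $p$ correspond to the highest powers of $t$. Throughout this section
\begin{equation}\label{ab}
R\ge3200\,qh,\qquad a:=\frac1{400\,qh},\qquad b:=\frac4R\le\frac a2,\qquad I:=[-a,a].
\end{equation}

For $v>0$ let $S_v(t)=\sqrt{t^2-v^2}$ be the branch that is holomorphic outside $[-v,v]$ and behaves like $t$ at infinity. It is an odd function. For $0<u<v$, the Green function with pole at infinity for the complement of $K(u,v):=\{t\in\RR:u\le|t|\le v\}$ is
$$
g_{u,v}(t)=\log\frac{|S_u(t)+S_v(t)|}{\sqrt{v^2-u^2}},
$$
extended to $[-v,v]$ by continuity.

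The first lemma replaces the discrete constraints by continuous ones. Its proof uses the familiar principle that a weighted polynomial attains its norm on the support of the measure that generates the weight \cite{ST97}.

\begin{lemma}\label{norming}
Assume \eqref{ab}. If $X$ is $h$-dense in $B_R$ and $p$ is admissible for $X_R$, then $|F(\omega,t)|\le2$ for all $\omega$ and all $t\in K(b,a)$.
\end{lemma}

\begin{proof}
Consider the average
$$
\phi(t):=\int_1^2g_{\sigma b/2,\,\sigma a}(t)\,d\sigma .
$$
It is even and nonnegative, vanishes on $K(b,a)$, is harmonic outside $K^*:=K(b/2,2a)$, and equals $\log|t|+O(1)$ at infinity. For nonreal $t$,
$$
|\nabla g_{u,v}(t)|^2=\frac{|t|^2}{|t^2-u^2|\,|t^2-v^2|}
\le\frac1{v^2-u^2}\Big(\frac{v^2}{|t^2-v^2|}+\frac{u^2}{|t^2-u^2|}\Big).
$$
We use $|t^2-v^2|\ge v\big||t|-v\big|$ and the same inequality for $u$. Since $b\le a/2$, we obtain
$$
|\nabla\phi(t)|\le\frac4{\sqrt{15}\,a}\int_1^2\Big(\big||t|/a-\sigma\big|^{-1/2}+\big|2|t|/b-\sigma\big|^{-1/2}\Big)d\sigma
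\le\frac{16\sqrt2}{\sqrt{15}\,a}<\frac6a .
$$
By continuity, $\phi$ is Lipschitz on $\CC$ with constant $6/a$.

Let $M$ be the maximum of $|F(\omega,t)|e^{-q\phi(t)}$ over all $\omega$ and all $t\in K^*$. The maximum principle for $\log|F(\omega,\cdot)|-q\phi$ gives
\begin{equation}\label{wbound}
|F(\omega,t)|\le Me^{q\phi(t)},\qquad t\in\CC,
\end{equation}
so it suffices to show that $M\le2$. Since $|F(-\omega,-t)|=|F(\omega,t)|$, the maximum is attained at some $(\omega_0,t_0)$ with $b/2\le t_0\le2a$. Put $M_0:=|F(\omega_0,t_0)|\ge M$.

The point $y_0=\omega_0/t_0$ satisfies $1/(2a)\le\|y_0\|\le R/2$. Hence there is a node $y=\omega/t\in X_R$, $t>0$, with $\|y-y_0\|\le h$. The angle between $\omega$ and $\omega_0$ is at most $\pi ah$, and $|t-t_0|\le h/(\|y\|\,\|y_0\|)\le5a^2h$. As $|F(\cdot,t_0)|\le M_0$ on the unit sphere, Bernstein's inequality on a great circle gives
$$
|F(\omega,t_0)-F(\omega_0,t_0)|\le\pi qah\,M_0 .
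$$
(For $d=1$ we have $\omega=\omega_0$.) By \eqref{wbound}, $|F(\omega,\cdot)|\le eM_0$ in the disk of radius $a/(6q)$ about $t_0$. The Schwarz lemma therefore implies
$$
|F(\omega,t)-F(\omega,t_0)|\le2eM_0\,\frac{5a^2h}{a/(6q)}=60e\,qah\,M_0 .
$$
Since $qah=1/400$ and $60e+\pi<200$, we conclude that $1\ge|F(\omega,t)|\ge M_0/2$.
\end{proof}

We will multiply $F$ by a function holomorphic outside $I$ and keep the polynomial part of the product, as in the constructions of Faber and Widom \cite{Wid69}. We denote by $[f]_+$ the polynomial part of the Laurent series of $f$ at infinity, and use the conformal map
$$
\zeta=\zeta(t):=\frac{t+S_a(t)}a,\qquad t=\frac a2\big(\zeta+\zeta^{-1}\big),
$$
of $\CC\setminus I$ onto $\{|\zeta|>1\}$. Values on $I$ are understood as boundary values from either side.

\begin{lemma}\label{polpart}
Let $f$ be holomorphic in $\CC\setminus I$ and continuous up to each side of $I$, with $f(\bar t)=\overline{f(t)}$ and $f(t)=O(|t|^q)$ at infinity. If $|f|\le M_1$ and $|\im f|\le M_2$ on $I$, then
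$$
|f-[f]_+|\le C\,(M_1+M_2\log q)\quad\text{in }\CC\setminus I,
$$
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Regard all functions as functions of $\zeta$, and let $u=f-[f]_+$. On the circle $\zeta=e^{\ii\vartheta}$ the function $u$ has only negative frequencies, and $[f]_+$ is a real trigonometric polynomial of degree at most $q$.

Let $V$ be the de la Vall\'ee Poussin operator that reproduces trigonometric polynomials of degree at most $q$ and maps into those of degree less than $2q$. It has a real kernel, and its uniform norm is at most $3$. Thus
$$
|u-Vu|=|f-Vf|\le4M_1,\qquad |\im Vu|=|V\im f|\le3M_2 .
$$
Since $Vu$ has only negative frequencies, it is the convolution of $2\ii\im Vu$ with $\sum_{j=1}^{2q-1}e^{-\ii j\vartheta}$. The $L^1$ norm of this kernel is $O(\log q)$. This proves the bound on the circle, and the maximum principle extends it to $|\zeta|>1$.
\end{proof}

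\begin{theorem}\label{upper}
For each integer $\kappa\ge0$ there is a constant $C$, depending only on $\kappa$, with the following property. If $R\ge3200\,qh$, the set $X$ is $h$-dense in $B_R$, and $D$ has order at most $\kappa$, then
\begin{equation}\label{main}
\rho_{q,D}(0,X_R)\le C\left(1+\frac{\log q}{\log\big(2+R^2/(q^3h^2)\big)}\right)
\exp\Big(C\,\frac{q^3h^2}{R^2}\Big)\,\rho_{q,D}(0,X).
\end{equation}
\end{theorem}

\begin{proof}
In view of Theorem~\ref{exact} we may assume that $R\le2q^2h$. Let $p$ be admissible for $X_R$, and define $F$ by \eqref{Fdef}. All estimates below are uniform in $\omega$. Set
$$
\eta:=\frac{qb^2}{a^2}=1600^2\,\frac{q^3h^2}{R^2},\qquad A:=\Big(1-\frac{b^2}{a^2}\Big)^{-q/2}\le e^{\eta}.
$$

We first construct a multiplier that removes the growth of $F$ on $[-b,b]$. Let
$$
\psi_1(t):=\frac{t+S_a(t)}{S_b(t)+S_a(t)},\qquad\psi:=\psi_1^q .
$$
Then $|\psi|=A|\zeta|^qe^{-qg_{b,a}}$. Since $K(b,a)\subset I$, we have $\log|\zeta|\le g_{b,a}$. Moreover, $|F|\le2e^{qg_{b,a}}$ by Lemma~\ref{norming} and the Bernstein--Walsh inequality. Hence
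\begin{equation}\label{psi1}
|\psi|\le A\quad\text{in }\CC\setminus I,\qquad |F\psi|\le2A\quad\text{on }I.
\end{equation}
On $K(b,a)$ we have $|1-1/\psi_1|=|t-S_b(t)|/a\le b^2/(a|t|)$. The identity $\psi-1=(1-1/\psi_1)\sum_{j=1}^q\psi_1^j$ then gives
\begin{equation}\label{psi2}
|\im\psi(t)|\le|\psi(t)-1|\le A\eta\,a/|t|,\qquad t\in K(b,a).
\end{equation}

A second multiplier makes the imaginary part small on all of $I$. Let
$$
\beta:=1+\frac1\eta,\qquad\lambda:=\log(1+\beta),\qquad
\chi(t):=\frac1\lambda\log\big(1+\beta(1+\zeta^{-2})\big).
$$
Note that $\re(1+\zeta^{-2})\ge0$, that $|\log(1+w)|\le|w|$ if $\re w\ge0$, and that $|1+\zeta^{-2}|=2|t|/a$ on $I$. Therefore
\begin{equation}\label{chi}
|\chi|\le5,\quad|\im\chi|\le\frac\pi{2\lambda}\quad\text{in }\CC\setminus I,\qquad
|\chi(t)|\le\frac{2\beta|t|}{a\lambda}\quad\text{on }I.
\end{equation}

The product $\theta:=\psi\chi$ is even, holomorphic outside $I$, and continuous up to each side of $I$. It satisfies $\theta(\bar t)=\overline{\theta(t)}$, $\theta(\infty)=1$ and $|\theta|\le5A$. We claim that
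\begin{equation}\label{theta}
|F\theta|\le10A,\qquad|F\im\theta|\le8A(1+\eta)/\lambda\qquad\text{on }I.
\end{equation}
The first bound follows from \eqref{psi1} and \eqref{chi}. On $K(b,a)$ we have $|F|\le2$, and \eqref{psi1}--\eqref{chi} give
$$
|F\im\theta|\le2\big(|\psi|\,|\im\chi|+|\chi|\,|\im\psi|\big)\le\frac A\lambda\,(\pi+4\beta\eta),
$$
where $\beta\eta=1+\eta$. On $[-b,b]$ we have $|F\theta|\le4A\beta b/(a\lambda)$, and
$$
\frac{\beta b}a=\frac ba+\frac a{qb}\le\frac12+\frac R{1600\,q^2h}\le1 .
$$
This proves \eqref{theta}.

To preserve the derivatives up to order $\kappa$, let $k:=\lfloor\kappa/2\rfloor+1$ and
$$
\Theta:=1-(1-\theta)^k,\qquad H:=k(6A)^{k-1}.
$$
Since $|1-\theta|\le6A$, we have $|\Theta|\le H|\theta|$ and $|\im\Theta|\le H|\im\theta|$. Near infinity,
$$
\Theta(t)=\sum_{j\ge0}\gamma_jt^{-2j},\qquad\gamma_j\in\RR,\quad\gamma_0=1,\quad\gamma_j=0\ \text{ for }0<j<k .
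$$
We now define
$$
\tilde p(y):=\sum_{i+2j<q}\gamma_j\,\|y\|^{2j}p_i(y).
$$
This is a polynomial in $\Pi^d_q$. The difference $\tilde p-p$ contains only terms of degree at least $2k>\kappa$, so that
\begin{equation}\label{jet}
D\tilde p(0)=Dp(0),\qquad\tilde p(0)=p(0).
\end{equation}
With $f:=F(\omega,\cdot)\Theta$, the function that corresponds to $\tilde p$ by \eqref{Fdef} is
$$
\tilde F(\omega,t)=\sum_{i+2j<q}\gamma_jp_i(\omega)\,t^{q-i-2j}=[f]_+(t)-[f]_+(0).
$$

By \eqref{theta}, Lemma~\ref{polpart} applies to $f$ with $M_1=10AH$ and $M_2=8AH(1+\eta)/\lambda$. Let $E$ be the bound that it provides. Then $|[f]_+|\le M_1+E$ on $I$, and hence
\begin{align*}
|\tilde F(\omega,t)|&\le2M_1+2E,&&t\in I,\\
|\tilde F(\omega,t)|&\le5AH\,|F(\omega,t)|+M_1+2E,&&t\in\RR\setminus I.
\end{align*}
The first line covers every node $y\in X$ with $\|y\|\ge1/a$. The other nonzero nodes belong to $X_R$, so the second line applies to them with $|F|\le1$. If $0\in X$, then $\tilde p(0)=p(0)=0$. Thus $\tilde p/\Lambda$ is admissible for $X$, where
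$$
\Lambda:=2M_1+2E\le C_\kappa\,e^{k\eta}(1+\eta)\Big(1+\frac{\log q}\lambda\Big).
$$
By \eqref{jet}, $Dp(0)\le\Lambda\,\rho_{q,D}(0,X)$. Finally,
$$
\lambda=\log(2+1/\eta)\ge1600^{-2}\log\big(2+R^2/(q^3h^2)\big),
$$
and \eqref{main} follows by taking the supremum over $p$.
\end{proof}

We do not know whether the factor containing $\log q$ in \eqref{main} can be omitted for general $X$ and $D$. It is bounded independently of $q$ when $R\ge q^{3/2+\varepsilon}h$ for a fixed $\varepsilon>0$, and it is absent in the case considered next.

\section{Sets of influence on a grid}\label{gridsec}

One might expect classical central differences to be $\ell_1$-minimal on a grid. This already fails for $d=1$, $D=d^2/dy^2$ and $q=10$. The exact formula on $0,\pm1,\pm2,\pm3,\pm4$ has $\|w\|_{1,q}\approx7157$, whereas the one on $0,\pm1,\pm2,\pm3,\pm5$ has $\|w\|_{1,q}\approx5907$. The next theorem shows how this effect grows with $q$.

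\begin{theorem}\label{grid}
There are absolute constants $c,C>0$ such that, for $X=h\ZZ^d$ and all $q\ge3$,
\begin{align}
\label{low}
\rho_{q,\Delta}(0,X_R)&\ge\exp\Big(c\,\frac{q^3h^2}{R^2}\Big)\,\rho_{q,\Delta}(0,X)&&\text{if}\quad0<R\le cq^2h,\\
\label{up}
\rho_{q,\Delta}(0,X_R)&\le2\exp\Big(C\,\frac{q^3h^2}{R^2}\Big)\,\rho_{q,\Delta}(0,X)&&\text{if}\quad R\ge3200\,qh.
\end{align}
Here $0<\rho_{q,\Delta}(0,X)<\infty$. In particular, every $\ell_1$-minimal formula for the Laplacian on $X$ uses a node at distance greater than $cq^2h$ from the center.
\end{theorem}

We prepare the proof by a reduction to one variable. By scaling we may take $h=1$. The restriction of an admissible polynomial to a coordinate axis is admissible for $\ZZ\cap[-R,R]$. Conversely, if $p$ is admissible for $\ZZ\cap[-R,R]$, then $\sum_ip(y_i)$ is admissible for $X_R$, because $\sum_i|y_i|^q\le\|y\|^q$. Hence $\rho_{q,\Delta}(0,X_R)$ is $d$ times its univariate counterpart. In one variable we may take $p$ even, and admissibility forces $p(0)=0$.

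Write $q=2n+r$ with $r\in\{1,2\}$. For such $p$, the polynomials $F(t)=t^qp(1/t)$ form the space
$$
\mathcal V:=\{t^rQ(t^2):\ \deg Q<n\}.
$$
The coefficient of $t^{q-2}$ in $F$, which we call its \emph{top coefficient}, is $p''(0)/2$. Therefore
$$
\rho_{q,\Delta}(0,X_R)=2d\,\mu(R),\qquad0<R\le\infty,
$$
where $X_\infty:=X$ and $\mu(R)$ is the supremum of the top coefficients of those $F\in\mathcal V$ that satisfy $|F(1/j)|\le1$ for all integers $1\le j\le R$.

If $R<n$, then $\mu(R)=\infty$. If $n\le R<\infty$, then by Chebyshev's alternation theorem the extremal polynomial takes the values $\pm1$ alternately at $n$ points $t_1<\dots<t_n$ of the form $1/j$. Hence it can be written as
\begin{equation}\label{zeros}
F(t)=\mu(R)\,t^r\prod_{k=1}^{n-1}(t^2-\tau_k^2),\qquad t_k<\tau_k<t_{k+1}.
\end{equation}
By Theorem~\ref{exact}, the extremal polynomial for $R=2q^2$ is also extremal for $R=\infty$. In particular, $0<\mu(\infty)<\infty$.

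\begin{lemma}\label{count}
Let $F$ be the extremal polynomial \eqref{zeros} for $R=\infty$, and let $N(x)$ be the number of $\tau_k\le x$. There are absolute constants $C_0,c_1>0$ and $K\ge1$ such that, for all sufficiently large $q$,
\begin{align}
\label{second}
|F''(t)|&\le C_0q^4,&&0\le t\le1/(800q),\\
\label{Nbounds}
c_1q^2x\le N(x)&\le900\,q^2x,&&Kq^{-2}\le x\le1/q .
\end{align}
\end{lemma}

\begin{proof}
Letting $R\to\infty$ in Lemma~\ref{norming}, we obtain $|F|\le2$ on $[-a,a]$, where $a=1/(400q)$. Two applications of Bernstein's inequality give \eqref{second}. Put
$$
\varphi(x):=\log|F(\ii x)|=\mathrm{const}+r\log x+\sum_k\log(x^2+\tau_k^2),\qquad x>0.
$$
The Bernstein--Walsh inequality gives $|F(\ii x)|\le2e^{qx/a}$, so that
\begin{equation}\label{phiup}
\varphi(x)\le401\,q^2x,\qquad x\ge q^{-2}.
\end{equation}

Suppose that $P\in\mathcal V$ satisfies $|P(t_k)|\le1$ for all $k$. Then $|P(\ii x)|\le|F(\ii x)|$. Indeed, this follows by Lagrange interpolation of $P/t^r$ and $F/t^r$ in the variable $t^2$ at the points $t_k^2$, because the Lagrange polynomials alternate in sign at $-x^2$. We apply this to
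$$
P(t)=T_l(Jt)^r\prod_{j=1}^J(1-j^2t^2),
$$
where $J=\lfloor n/2\rfloor$, $l$ is the largest odd integer not exceeding $J$, and $T_l$ is the Chebyshev polynomial. Then $P\in\mathcal V$, and $|P(1/j)|\le1$ for all $j$. For large $q$ we have $q/5\le l\le J\le q/4$. Hence, for $x\le1/q$,
$$
|P(\ii x)|\ge\sinh^r\big(l\arsinh(Jx)\big)\ge\sinh^r(q^2x/50),
$$
which implies
\begin{equation}\label{philow}
\varphi(x)\ge q^2x/100,\qquad200\,q^{-2}\le x\le1/q .
\end{equation}

Since $\varphi(2x)-\varphi(x)\ge N(x)\log(5/2)$, the estimates \eqref{phiup} and \eqref{philow} give $N(x)\le900\,q^2x$ for $200\,q^{-2}\le x\le1/q$. The same bound holds for $x>1/q$ because $N(x)<n$.

Now let $L=10^6$ and $Lq^{-2}\le x\le1/q$. By \eqref{phiup} and \eqref{philow},
$$
\frac{q^2x}{200}\le\varphi(x)-\varphi(x/L)\le2\big(1+N(Lx)\big)\log L+\sum_{\tau_k>Lx}\frac{x^2}{\tau_k^2}.
$$
The last sum is at most
$$
2x^2\int_{Lx}^\infty\frac{N(s)}{s^3}\,ds\le\frac{1800\,q^2x}L\le\frac{q^2x}{400}.
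$$
Hence $1+N(Lx)\ge q^2x/(800\log L)\ge2$. This gives the lower bound in \eqref{Nbounds} with $K=L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{grid}]
Both estimates are obtained by moving the zeros in \eqref{zeros}.

We begin with \eqref{up}. Let $F$ be extremal for $R$, and let $a,b$ be given by \eqref{ab} with $h=1$. Define
$$
\Phi(u):=\begin{cases}a^2(u-b^2)/(a^2-b^2),&u\le a^2,\\ u,&u\ge a^2,\end{cases}
\qquad G(t):=\mu(R)\,t^r\prod_{k=1}^{n-1}\big(t^2-\Phi(\tau_k^2)\big).
$$
The function $\Phi$ has Lipschitz constant $(1-b^2/a^2)^{-1}$. Given $t=1/j$, choose $s\ge t$ with $\Phi(s^2)=t^2$. Either $s\in[b,a]$, or $s=1/j$ with $j\le R$. In both cases $|F(s)|\le2$, by Lemma~\ref{norming} or by admissibility. Thus
$$
|G(1/j)|\le(1-b^2/a^2)^{-n}|F(s)|\le2\exp(qb^2/a^2),\qquad j\ge1.
$$
Since $G\in\mathcal V$ has top coefficient $\mu(R)$, \eqref{up} follows.

To prove \eqref{low} we may assume that $q$ exceeds any given absolute constant $q_0$. Indeed, if $c<q_0^{-2}$ and $q\le q_0$, then $R<1$ and $\mu(R)=\infty$. Similarly, $\mu(R)=\infty$ if $R<q/3\le n$. It therefore suffices to consider large $q$ and
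$$
q/3\le R\le q^2/(2K).
$$
Let $F$ now be extremal for $R=\infty$. Fix an absolute constant $\gamma>0$ with $900\gamma\le1/16$ and $C_0\gamma\le1/1024$, and set
$$
t_*:=\frac\gamma q,\qquad\varepsilon:=\frac{\gamma^2}{36R^2}\le\frac{t_*^2}4 .
$$
For large $q$, Lemma~\ref{count} gives
$$
\tau_1\le Kq^{-2}\le\min\Big\{\frac{t_*}2,\frac1{2R}\Big\},\qquad N(t_*/2)\ge\frac{c_1\gamma q}2,\qquad N(t_*)\le\frac q{16}.
$$
By the interlacing in \eqref{zeros}, fewer than $q/8$ of the $\tau_k$ exceed $8/q$. Since $n-1\ge q/2-2$, at least $q/4$ of them lie in $(t_*,8/q]$. Define
$$
\sigma_1:=\tau_1^2+2\varepsilon,\qquad
\sigma_k:=\min\big\{\tau_k^2+\varepsilon,\ \max\{\tau_k^2,t_*^2\}\big\},\quad k\ge2,
$$
and
$$
G(t):=\mu(\infty)\,t^r\prod_{k=1}^{n-1}(t^2-\sigma_k).
$$
Note that $\sigma_1\le\min\{R^{-2},t_*^2\}$. We estimate $G$ at $t=1/j$, $j\le R$, in two cases.

First let $t\le t_*$. We compare $G(t)$ with $F(s)$, where $s:=(t^2-\varepsilon)^{1/2}$. We have $0\le t^2-\sigma_1=s^2-\tau_1^2-\varepsilon$, and
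$$
\frac{t^2-\sigma_1}{s^2-\tau_1^2}\le1-\frac\varepsilon{t^2}=\Big(\frac st\Big)^2\le\Big(\frac st\Big)^r .
$$
Thus $t^r|t^2-\sigma_1|\le s^r|s^2-\tau_1^2|$. For $k\ge2$, either $\sigma_k=\tau_k^2+\varepsilon$, or $t^2\le t_*^2\le\sigma_k\le\tau_k^2+\varepsilon$. In both cases $|t^2-\sigma_k|\le|s^2-\tau_k^2|$. If $t_*<\tau_k\le8/q$, then $\sigma_k=\tau_k^2$ and
$$
\frac{|t^2-\sigma_k|}{|s^2-\tau_k^2|}=\frac{\tau_k^2-t^2}{\tau_k^2-t^2+\varepsilon}
\le\frac1{1+\varepsilon q^2/64}\le e^{-\varepsilon q^2/128}.
$$
Hence $|G(t)|\le e^{-\varepsilon q^3/512}|F(s)|$.

The point $s$ lies in an interval $[1/(l+1),1/l]$ with $l\ge j$, and $|F|\le1$ at both endpoints. The distances from $s$ to the right and left endpoints are at most $t-s\le\varepsilon/t$ and $t^2$, respectively. The error formula for linear interpolation and \eqref{second} give
$$
|F(s)|\le1+C_0q^4\varepsilon t\le1+C_0\gamma\,\varepsilon q^3\le e^{\varepsilon q^3/1024}.
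$$
Therefore $|G(t)|\le e^{-\varepsilon q^3/1024}$.

Now let $t>t_*$. We compare $G(t)$ with $F(t)$. For every $k$, either $\sigma_k=\tau_k^2$, or $\tau_k^2\le\sigma_k\le t_*^2<t^2$. Hence $|t^2-\sigma_k|\le|t^2-\tau_k^2|$. If $\tau_k\le t_*/2$, then $\sigma_k\ge\tau_k^2+\varepsilon$, and the ratio of these two factors is at most $1-\varepsilon/t^2$. Therefore
$$
|G(1/j)|\le\exp\big(-\varepsilon j^2N(t_*/2)\big)\le\exp(-c_1\gamma\,\varepsilon qj^2/2).
$$

The two cases together provide an absolute constant $c_2\in(0,1/90]$ such that, with $x:=c_2q^3/R^2$,
\begin{equation}\label{Gb}
|G(1/j)|\le e^{-x}\quad\text{for }q/10\le j\le R,\qquad|G(1/j)|\le1\quad\text{for }j<q/10 .
\end{equation}
It remains to correct $G$ at the nodes $j<q/10$. Let $M:=n-1$, so that these nodes satisfy $j\le M/4$, and put
$$
L_j(t):=(jt)^r\prod_{\substack{k=1\\k\ne j}}^M\frac{t^2-k^{-2}}{j^{-2}-k^{-2}} .
$$
Then $L_j\in\mathcal V$, its top coefficient is zero, and $L_j(1/l)=\delta_{jl}$ for $l\le M$. For $l>M$,
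$$
|L_j(1/l)|\le\prod_{\substack{k=1\\k\ne j}}^M\frac{j^2}{|k^2-j^2|}
=\frac{2j^{2M}}{(M-j)!\,(M+j)!}\le\frac{2j^{2M}}{(M!)^2}\le2\Big(\frac e4\Big)^{2M}.
$$
The polynomial
$$
G^*:=G-\sum_{j<q/10}G(1/j)\,L_j
$$
has top coefficient $\mu(\infty)$. By \eqref{Gb}, for large $q$,
$$
\max_{1\le j\le R}|G^*(1/j)|\le e^{-x}+e^{-q/5}\le e^{-x/2}.
$$
In the last step we used $c_2/q\le x\le q/10$ and $e^{-x/2}-e^{-x}\ge\frac x2e^{-x}$. Thus $\mu(R)\ge e^{x/2}\mu(\infty)$, which proves \eqref{low}. The last assertion of the theorem follows from \eqref{dual} and \eqref{low} with $R=cq^2h$.
\end{proof}

\section{Number of nearest neighbors}\label{numbersec}

Let $Y_m$ be a set of $m$ nodes of $X$ nearest to the origin. We return to the question of when
\begin{equation}\label{goal}
\rho_{q,D}(0,Y_m)\le\Lambda\,\rho_{q,D}(0,X).
\end{equation}
For simplicity we assume that the nodes fill all of $\RR^d$. The proof uses their density only in the balls specified there.

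\begin{corollary}\label{number}
Assume that every closed ball of radius $h$ in $\RR^d$ contains a node, that distinct nodes are at distance at least $\delta h$ with $\delta>0$, and that $D$ has order at most $\kappa$. There are constants $C,q_0$, depending only on $d,\delta,\kappa$, such that \eqref{goal} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\Lambda=1$ and $m\ge C\nu^2$;
\item[(b)] $\Lambda=C/\varepsilon$ and $m\ge C\nu^{3/2+\varepsilon}$, where $0<\varepsilon\le1/2$;
\item[(c)] $q\ge q_0$, $\log^2q\le\Lambda\le e^q$ and $m\ge C\nu^{3/2}(\log\Lambda)^{-d/2}$.
\end{enumerate}
Conversely, if $X=h\ZZ^d$, $D=\Delta$ and $q\ge3$, then \eqref{goal} with $\Lambda\ge1$ implies
\begin{equation}\label{need}
m\ge c_d\min\big\{\nu^2,\ \nu^{3/2}(\log\Lambda)^{-d/2}\big\},
\end{equation}
where $c_d>0$ depends only on $d$, and the second term is infinite if $\Lambda=1$.
\end{corollary}

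\begin{proof}
The dimension $\nu$ is comparable with $q^d$. By separation, $|X_R|$ is at most a constant multiple of $(R/h)^d$ for $R\ge h$, and $X_R\subset Y_m$ as soon as $m\ge|X_R|$.

Case (a) follows from Theorem~\ref{exact}, and (b) from Theorem~\ref{upper} with $R=3200\,q^{3/2+\varepsilon}h$. For (c) take $R=C_1q^{3/2}h(\log\Lambda)^{-1/2}$ with a sufficiently large $C_1\ge3200$. Then $R\ge3200\,qh$, and the factor in \eqref{main} is at most a constant multiple of $\Lambda^{1/4}\log q$. This does not exceed $\Lambda$ when $q$ is large.

For the converse, let $c$ be the constant of Theorem~\ref{grid} and
$$
R:=h\min\Big\{cq^2,\ \tfrac12\big(cq^3/\log\Lambda\big)^{1/2}\Big\}.
$$
By \eqref{low}, $\rho_{q,\Delta}(0,X_R)>\Lambda\,\rho_{q,\Delta}(0,X)$. Hence \eqref{goal} requires $m>|X_R|$, and on the grid $|X_R|$ is at least a positive multiple of $(R/h)^d$.
\end{proof}

Thus the counts in (a) and (c) are of the best possible order, and the exponent $3/2$ in (b) cannot be lowered. For the Laplacian on a grid, \eqref{up} shows that (b) also holds with $\varepsilon=0$ and a constant $\Lambda$. On the other hand, if $m$ is at most a fixed multiple of $\nu$, then \eqref{need} forces $\Lambda$ to grow exponentially with $q$. By monotonicity this loss is inherited by every subset of $Y_m$, however it is selected. Finally, multiplying $\Lambda$ in Corollary~\ref{number} by the factor in \cite[Theorem~1]{Dav19} compares the sparse set produced by pivoted QR with the best set of influence in all of $X$.

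\end{document}
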